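\documentclass[aps,prl,reprint,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\bxi}{{\boldsymbol \xi}}
\newcommand{\Ker}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{One squared norm yields the directed-walk expansion of entropy production in contractive Ornstein--Uhlenbeck networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dissipation of a noisy linear network can be read off from its directed walks. For Ornstein--Uhlenbeck dynamics with isotropic noise and an interaction matrix of spectral radius below one, Chotibut, Gudowska-Nowak and Nowak showed that the entropy production rate (EPR) is a quadratic form in the antisymmetric parts of the powers of that matrix. We give a short, self-contained proof. The EPR is the time integral of $\|\dot G-\dot G\T\|_F^2$, where $G$ is the propagator. Multiplying out this square gives the quadratic form, and its coefficients are inner products of derivatives of Poisson weights. The argument needs no series for the covariance, no regrouping of terms and no diagonalization. We also prove their walk-counting formula, their spectral correspondence for diagonalizable interactions, and their square-root law: under the matched-walk moment condition with strength $0\le g\le1$, the mean truncated EPR per node tends to $1-\sqrt{1-g^2}$ when first the network size and then the walk-length cutoff go to infinity.
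\end{abstract}
\maketitle

\paragraph{Introduction.}---A stable linear network driven by isotropic white noise is out of equilibrium as soon as its couplings are not symmetric. Its irreversibility is measured by the entropy production rate (EPR)~\cite{Seifert}. Formulas for the EPR are known in terms of the stationary covariance~\cite{GL}, of eigenvalues and eigenvector overlaps~\cite{GL,Fyodorov}, and of a Schur decomposition in coordinates that whiten the covariance~\cite{Nagayama}. In each case a matrix problem must be solved before the role of the wiring can be seen.

Chotibut, Gudowska-Nowak and Nowak~\cite{CGN} found a formula written directly in the interaction matrix $W$. For spectral radius $\rho(W)<1$, it gives the EPR as a quadratic form in the walk-nonreciprocity matrices
\begin{equation}\label{eq:A}
\cA^{(r)}:=\tfrac12\bigl[W^r-(W^r)\T\bigr].
\end{equation}
Under a moment condition on random networks, the form truncated at a fixed walk length leads to the square-root law
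\begin{equation}\label{eq:phi}
\phi_*(g):=1-\sqrt{1-g^2},
\end{equation}
which had appeared earlier for asymmetric chains~\cite{GL} and Ginibre matrices~\cite{Fyodorov}. The derivation in Ref.~\cite{CGN} expands the covariance as a double series in $W$ and $W\T$, passes to a series for the current matrix and then to one for the EPR, and reorganizes the last into the quadratic form. Its details are in a supplement that is not part of the public preprint, so our comparison is with this outline. We know of no other proof.

In this Letter we complete the square before expanding anything. Two elementary integrals show that the EPR is the squared norm of one antisymmetric matrix function of time (Lemma~\ref{lem:square}). That function is \emph{linear} in the $\cA^{(r)}$. The quadratic form is therefore just the expanded square, and no reorganization is left to do (Theorem~\ref{thm:kernel}). We then prove the walk-counting form (Theorem~\ref{thm:counting}), the spectral correspondence (Theorem~\ref{thm:spectral}) and the square-root law (Theorem~\ref{thm:law}), and treat the ensembles of Ref.~\cite{CGN}.

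All four theorems are due to Ref.~\cite{CGN} and keep its numbering and hypotheses. None of its results is assumed. Our contribution is the proof of Theorem~\ref{thm:kernel}, on which the counting form and the square-root law rest. The short deductions after it follow Ref.~\cite{CGN} or are routine. Lemma~\ref{lem:square} is equivalent to the Harada--Sasa equality~\cite{HS} for linear dynamics (End Matter), although we have not seen it written as a square and we prove it directly.

\paragraph{Setup and an exact square.}---Let $W$ be a real $N\times N$ matrix, with $W_{ij}$ the weight of the edge $j\to i$. Consider the Ornstein--Uhlenbeck (OU) process
\begin{equation}
\dot\bx=-B\bx+\bxi,\qquad B:=\Id-W,
\end{equation}
with $\langle\bxi(t)\bxi(t')\T\rangle=2\sigma\Id\,\delta(t-t')$. Call $W$ \emph{stable} if all its eigenvalues have real part below $1$, and \emph{contractive} if $\rho(W)<1$. For stable $W$ the propagator $G(t):=e^{-Bt}$ decays exponentially, and the stationary state is a centered Gaussian whose covariance obeys~\cite{GL}
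\begin{equation}\label{eq:S}
S=2\sigma\int_0^\infty GG\T dt,\qquad BS+SB\T=2\sigma\Id.
\end{equation}

The EPR $\Phi$ is the mean square of the local velocity $(\sigma S^{-1}-B)\bx$, divided by $\sigma$~\cite{Seifert,GL}. Equivalently, $\Phi=\sigma^{-1}\Tr(QS^{-1}Q\T)$ with $Q=BS-\sigma\Id$, as in Ref.~\cite{CGN}. Multiplying out gives $\sigma^{-1}\Tr(BSB\T)-2\Tr B+\sigma\Tr S^{-1}$. The second equation in~\eqref{eq:S}, multiplied by $S^{-1}$ and traced, gives $\sigma\Tr S^{-1}=\Tr B$. We arrive at the standard expression
\begin{equation}\label{eq:EPR}
\Phi=\sigma^{-1}\Tr(BSB\T)-\Tr B.
\end{equation}
We write $\langle X,Y\rangle_F=\Tr(X\T Y)$ and use the identity
\begin{equation}\label{eq:skew}
\langle X-X\T,Y-Y\T\rangle_F=2\Tr(XY\T)-2\Tr(XY).
\end{equation}

\begin{lemma}[The EPR as a square]\label{lem:square}
For every stable real $W$,
\begin{equation}\label{eq:square}
\Phi=\int_0^\infty\bigl\|\dot G(t)-\dot G(t)\T\bigr\|_F^2\,dt.
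\end{equation}
\end{lemma}
\begin{proof}
Since $\dot G=-Be^{-Bt}$,
\[
2\int_0^\infty\dot G\dot G\T dt=\sigma^{-1}BSB\T,\qquad
2\int_0^\infty\dot G^2\,dt=B.
\]
By~\eqref{eq:EPR}, the trace of the difference is $\Phi$. By~\eqref{eq:skew} with $X=Y=\dot G$, it is the right side of~\eqref{eq:square}.
\end{proof}

\paragraph*{Main result 1.}---We now expand the square. Binomial coefficients $\binom nk$ are zero unless $0\le k\le n$.

\begin{theorem}[Walk-nonreciprocity expansion]\label{thm:kernel}
For every real $W$ with $\rho(W)<1$,
\begin{equation}\label{eq:kernel}
\Phi=\sum_{r,\ell\ge1}\Ker_{r,\ell}\,\langle\cA^{(r)},\cA^{(\ell)}\rangle_F .
\end{equation}
The series converges absolutely, and with $s=r+\ell$,
\begin{equation}\label{eq:C}
\Ker_{r,\ell}=2^{1-s}\Bigl[2\tbinom{s-2}{r-1}-\tbinom{s-2}{r}-\tbinom{s-2}{r-2}\Bigr].
\end{equation}
In particular $\alpha_m:=\Ker_{m,m}=C_{m-1}/4^{m-1}$, where $C_k$ is the $k$th Catalan number.
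\end{theorem}
\begin{proof}
Let $p_r(t)=e^{-t}t^r/r!$ be the Poisson weights. Then $G=e^{-t}e^{Wt}=\sum_{r\ge0}p_rW^r$, so
\begin{equation}\label{eq:linear}
\dot G-\dot G\T=2\sum_{r\ge1}\dot p_r\,\cA^{(r)},\qquad \dot p_r=p_{r-1}-p_r.
\end{equation}
Inserting this into~\eqref{eq:square} gives~\eqref{eq:kernel} with
\begin{equation}\label{eq:Gram}
\Ker_{r,\ell}=4\int_0^\infty\dot p_r\,\dot p_\ell\,dt.
\end{equation}
Fubini's theorem justifies the termwise integration and gives absolute convergence. Indeed $\int|\dot p_r\dot p_\ell|\le2$, because $0\le p_r\le1$ and $\int p_r=1$, while $\sum_r\|W^r\|_F<\infty$, because $\rho(W)<1$.

To evaluate~\eqref{eq:Gram}, use $\int_0^\infty p_ap_b\,dt=2^{-a-b-1}\binom{a+b}{a}$ and Pascal's rule:
\begin{align}
2^{s-1}\Ker_{r,\ell}
&=4\tbinom{s-2}{r-1}-2\tbinom{s-1}{r-1}-2\tbinom{s-1}{r}+\tbinom sr\nonumber\\
&=4\tbinom{s-2}{r-1}-\tbinom sr .\label{eq:Cshort}
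\end{align}
This is~\eqref{eq:C}, since $\binom sr=\binom{s-2}{r}+2\binom{s-2}{r-1}+\binom{s-2}{r-2}$. For $r=\ell=k+1$, the bracket in~\eqref{eq:C} equals $2\binom{2k}{k}-2\binom{2k}{k+1}=2C_k$.
\end{proof}

Equation~\eqref{eq:Gram} shows that the coefficients form a Gram matrix. So although they take both signs, the truncation at any walk length $M$,
\begin{align}
\Phi_M&:=\sum_{1\le r,\ell\le M}\Ker_{r,\ell}\langle\cA^{(r)},\cA^{(\ell)}\rangle_F\nonumber\\
&\phantom{:}=\int_0^\infty\Bigl\|2\sum_{r=1}^M\dot p_r\,\cA^{(r)}\Bigr\|_F^2dt,\label{eq:PhiM}
\end{align}
is nonnegative for every real $W$.

\paragraph*{Main result 2.}---Define
\begin{equation}
K_{r,\ell}:=\Tr[W^r(W\T)^\ell],\qquad L_s:=\Tr W^s.
\end{equation}
Give each directed walk the product of its edge weights. Then $K_{r,\ell}$ sums the products of weights over pairs of walks of lengths $r$ and $\ell$ with a common start and a common end, and $L_s$ sums the weights of closed walks of length $s$. By~\eqref{eq:skew},
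\begin{equation}\label{eq:AKL}
\langle\cA^{(r)},\cA^{(\ell)}\rangle_F=\tfrac12\bigl(K_{r,\ell}-L_{r+\ell}\bigr).
\end{equation}

\begin{theorem}[Walk-counting form]\label{thm:counting}
For every real $W$ with $\rho(W)<1$,
\begin{equation}\label{eq:counting}
\Phi=\frac12\sum_{r,\ell\ge1}\Ker_{r,\ell}K_{r,\ell}-\frac12\sum_{s\ge2}2^{2-s}L_s.
\end{equation}
\end{theorem}
\begin{proof}
Insert~\eqref{eq:AKL} into~\eqref{eq:kernel}. The two parts converge absolutely, since $\Ker_{r,\ell}$ is bounded and $|K_{r,\ell}|,|L_{r+\ell}|\le\|W^r\|_F\|W^\ell\|_F$. By~\eqref{eq:Cshort}, the coefficient of $-L_s/2$ is
\[
\sum_{r=1}^{s-1}\Ker_{r,s-r}=2^{1-s}\bigl[2^s-(2^s-2)\bigr]=2^{2-s}.\qedhere
\]
\end{proof}

\paragraph*{Main result 3.}---Suppose that $W=\sum_a\lambda_av_au_a\T$ is diagonalizable over $\mathbb C$, with $u_a\T v_b=\delta_{ab}$. Put $O_{ab}:=(u_a\T u_b)(v_b\T v_a)$, which is symmetric in $a$ and $b$.

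\begin{theorem}[Spectral-walk correspondence]\label{thm:spectral}
For every real $W$ diagonalizable over $\mathbb C$ and all $r,\ell,s\ge1$,
\begin{gather*}
K_{r,\ell}=\sum_{a,b}\lambda_a^r\lambda_b^\ell O_{ab},\qquad L_s=\sum_a\lambda_a^s,\\
\langle\cA^{(r)},\cA^{(\ell)}\rangle_F=-\frac14\sum_{a,b}(\lambda_a^r-\lambda_b^r)(\lambda_a^\ell-\lambda_b^\ell)O_{ab}.
\end{gather*}
\end{theorem}
\begin{proof}
Let $X=\sum_ax_av_au_a\T$ and $Y=\sum_ay_av_au_a\T$. Then $\Tr(XY\T)=\sum_{a,b}x_ay_bO_{ab}$. The same formula for the pair $(XY,\Id)$ gives $\Tr(XY)=\sum_{a,b}x_ay_aO_{ab}$. By~\eqref{eq:skew} and the symmetry of $O$,
\begin{multline}\label{eq:XY}
\langle X-X\T,Y-Y\T\rangle_F\\=-\sum_{a,b}(x_a-x_b)(y_a-y_b)O_{ab}.
\end{multline}
Take $X=W^r$ and $Y=W^\ell$. The formula for $L_s$ is the trace of $W^s=\sum_a\lambda_a^sv_au_a\T$.
\end{proof}

\paragraph*{Main result 4.}---For random networks whose walk statistics are diagonal in the length, only the Catalan coefficients remain.

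\begin{theorem}[Square-root law]\label{thm:law}
Let $0\le g\le1$. Let $W_N$ be random real $N\times N$ matrices that satisfy the matched-walk moment condition: for all fixed $m,\ell\ge1$ and $s\ge2$,
\begin{equation}\label{eq:matched}
\frac{\EE K_{m,\ell}}{N}\to\delta_{m\ell}\,g^{2m},\qquad \frac{\EE L_s}{N}\to0
\end{equation}
as $N\to\infty$. Then for every fixed $M$,
\begin{equation}\label{eq:law}
\lim_{N\to\infty}\frac{\EE\Phi_M}{N}=\frac12\sum_{m=1}^M\alpha_mg^{2m},
\end{equation}
and the right side tends to $\phi_*(g)$ as $M\to\infty$.
\end{theorem}
\begin{proof}
By~\eqref{eq:AKL}, $\Phi_M$ is a finite linear combination of the $K_{r,\ell}$ and $L_s$. Taking limits term by term gives~\eqref{eq:law}. The Catalan generating function~\cite{Stanley} is $\sum_{k\ge0}C_kz^{k+1}=\frac12(1-\sqrt{1-4z})$ for $0\le z\le\frac14$. At $z=g^2/4$ it gives
\[
\frac12\sum_{m\ge1}\alpha_mg^{2m}=2\sum_{k\ge0}C_k\Bigl(\frac{g^2}4\Bigr)^{k+1}=\phi_*(g).\qedhere
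\]
\end{proof}

The case $m=\ell=1$ of~\eqref{eq:matched} says that $g^2=\lim N^{-1}\EE\|W_N\|_F^2$. The proof of~\eqref{eq:law} also works for $g>1$, but the series then diverges. As in Ref.~\cite{CGN}, the limit $N\to\infty$ is taken before $M\to\infty$. The End Matter shows that~\eqref{eq:matched} alone does not allow the opposite order, and gives a condition that does.

\paragraph*{Acyclic ensembles.}---Suppose that each node has a depth in $\{0,1,\dots\}$ and that every edge raises the depth by one. Then $W$ is nilpotent, $L_s=0$, and $K_{r,\ell}=0$ for $r\ne\ell$. Theorem~\ref{thm:counting} becomes
\begin{equation}\label{eq:graded}
\Phi=\frac12\sum_{m\ge1}\alpha_m\|W^m\|_F^2.
\end{equation}
Let $f_m$ be the mean fraction of nodes of depth at least $m$, and consider such a node in two families.

In a directed chain or a rooted out-tree, let the weights be independent of each other and of the tree, with second moment $g^2$. Exactly one $m$-step walk ends at the node, and its weight has second moment $g^{2m}$. In a feedforward network with $L$ layers of width $n$, let consecutive layers be fully connected by independent centered weights of variance $g^2/n$. Now $n^m$ such walks end at the node, and their weights are uncorrelated with second moment $(g^2/n)^m$. In both families $\EE\|W^m\|_F^2=Nf_mg^{2m}$, so
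\begin{equation}
\frac{\EE\Phi}{N}=\frac12\sum_{m\ge1}\alpha_mf_mg^{2m}.
\end{equation}

For $0\le g\le1$, dominated convergence gives the limit $\phi_*(g)$, with no cutoff, whenever $f_m\to1$ for each $m$. This holds for long chains and for deep feedforward networks, where $f_m=(1-m/L)_+$. It also holds for uniform labelled trees. By Cayley's forest formula~\cite{Moon}, a given path with $k$ edges lies in $(k+1)N^{N-k-2}$ of the $N^{N-2}$ trees, so the mean number of nodes at depth $k$ is at most $k+1$.

\paragraph*{Recurrent ensembles.}---The classical tree count of the moment method~\cite{AGZ} verifies~\eqref{eq:matched} for dense and sparse networks at once.

\begin{proposition}\label{prop:iid}
Let $W_{ii}=0$, and let the other entries be independent and centered, with $\EE W_{ij}^2=g^2/N$ and $\EE|W_{ij}|^k\le c_k/N$ for every $k\ge2$, where $c_k$ does not depend on $N$. Then~\eqref{eq:matched} holds.
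\end{proposition}
\begin{proof}
Group the walk pairs in $K_{m,\ell}$, or the closed walks in $L_s$, into classes that differ only by a relabelling of nodes. The number of classes is bounded in $N$. A class with $v$ nodes and $e$ distinct directed edges contributes $O(N^{v-e})$ to the mean. Its graph is connected, so $v-e\le1$, with equality only for a tree in which each edge has a single direction. A directed walk in such a tree cannot backtrack, so it is the unique simple path between its endpoints. Hence no closed walk contributes at order $N$, and a pair does so only if its two walks are the same simple path. Those pairs give $\delta_{m\ell}N(N-1)\cdots(N-m)(g^2/N)^m$.
\end{proof}

This covers the Gaussian, Rademacher and centered Erd\H{o}s--R\'enyi ensembles of Ref.~\cite{CGN}. It also covers the sparse ensemble when the edge weights have all moments finite, as the Gaussian weights used there do. That requirement is necessary: otherwise repeated circuits of a two-cycle make $\EE K_{m,m}$ infinite for large $m$.

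\paragraph{Discussion and outlook.}---The walk expansion is the squared norm~\eqref{eq:square} written in the nonorthogonal functions $\dot p_r$. This accounts for its form. Only the $\cA^{(r)}$ occur because only the antisymmetric part of the propagator occurs. The coefficients do not depend on the network because they are inner products of fixed functions of time. Contractivity is used only to integrate~\eqref{eq:linear} term by term, so the square remains available for all stable networks.

For the recurrent ensembles we have proved the statement of Ref.~\cite{CGN} about the truncated EPR. We make no claim about the mean of the full EPR conditioned on $\rho(W)<1$. Appendix~C shows what kind of bound on the powers of $W$ would control the tail.

\section*{End Matter}

\paragraph{Appendix A: General noise and the Harada--Sasa equality.}---The EPR is invariant under invertible linear changes of coordinates~\cite{GL}. For a positive definite diffusion matrix $D$, the formulas above therefore hold with $W$ replaced by $D^{-1/2}WD^{1/2}$.

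To compare Lemma~\ref{lem:square} with Ref.~\cite{HS}, let $\chi=(B-i\omega\Id)^{-1}$. The power spectrum is $2\sigma\chi\chi^\dagger$, and the Harada--Sasa equality reads
\[
\Phi=2\int_{-\infty}^\infty\frac{d\omega}{2\pi}\Tr\bigl[\omega^2\chi\chi^\dagger-\omega\operatorname{Im}\chi\bigr],
\]
with the imaginary part taken entrywise. The resolvent identity gives $\operatorname{Im}\chi=\omega\chi\bar\chi$, so
\[
\Phi=\int_{-\infty}^\infty\frac{d\omega}{2\pi}\,\omega^2\|\chi-\chi\T\|_F^2.
\]
By Plancherel's theorem this is~\eqref{eq:square}. None of our proofs uses this remark.

\paragraph{Appendix B: The eigenvalue-overlap formula.}---Let $W$ be stable and diagonalizable, and put $\mu_a=1-\lambda_a$. Apply~\eqref{eq:XY} with $X=Y=\dot G$ and use
\[
\int_0^\infty\bigl(\mu_ae^{-\mu_at}-\mu_be^{-\mu_bt}\bigr)^2dt=\frac{(\mu_a-\mu_b)^2}{2(\mu_a+\mu_b)}.
\]
Lemma~\ref{lem:square} then gives the known formula~\cite{GL,Fyodorov}, in the form stated in Ref.~\cite{CGN} and without contractivity:
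\[
\Phi=-\frac12\sum_{a,b}\frac{(\lambda_a-\lambda_b)^2}{2-\lambda_a-\lambda_b}\,O_{ab}.
\]

\paragraph{Appendix C: Order of the limits.}---Let $n=\lceil\log_2N\rceil$. Take the disjoint union of a directed chain with $N-n$ nodes and weights $g$, and one with $n$ nodes and weights $2$. This network is nilpotent and satisfies~\eqref{eq:matched}. Yet the term $m=n-1$ of~\eqref{eq:graded} gives $\Phi\ge2C_{n-2}$, which is at least of order $N^2/(\log N)^{3/2}$. Thus $\Phi/N\to\infty$, and the cutoff cannot be dropped from Theorem~\ref{thm:law}.

Now assume, in addition to~\eqref{eq:matched}, that $\rho(W_N)<1$ almost surely and that $\EE\|W_N^r\|_F^2\le cN\theta^{2r}$ for all $r$ and $N$, with constants $c$ and $0<\theta<1$. In $L^2$ of time and disorder, the $r$th term of~\eqref{eq:linear} has squared norm $\alpha_r\EE\|\cA^{(r)}\|_F^2\le cN\theta^{2r}$. The triangle inequality applied to~\eqref{eq:square} and~\eqref{eq:PhiM} gives
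\[
\Bigl|\sqrt{\EE\Phi/N}-\sqrt{\EE\Phi_M/N}\Bigr|\le\frac{\sqrt c\;\theta^{M+1}}{1-\theta}.
\]
The bound is uniform in $N$, so Theorem~\ref{thm:law} yields $\EE\Phi/N\to\phi_*(g)$ under these extra assumptions.

\end{document}
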